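# Bounding and Pricing the Surrogate Relaxation of Sorting by Reversals through Elementary Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprara, Lancia and Ng considered two linear programming lower bounds on the number of reversals needed to sort a permutation. The first packs alternating cycles in the breakpoint graph, and the second also admits closed walks that repeat edges. They proved that the second bound is always at least 3/4 of the first, and that no larger constant is valid. We give a shorter, self-contained version of their proof, in which the cycles are classified by length alone and the bound follows by summing one inequality. We also give a different proof that the column generation problem of the second program can be solved efficiently. It uses no matching algorithm and takes $O(n^2)$ arithmetic operations and comparisons, against the original $O(n^2\log n)$, where $n$ is the size of the permutation.

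**Key words:** sorting by reversals, alternating-cycle decomposition, linear programming relaxation, worst-case ratio, column generation.

**AMS subject classifications:** 68Q25, 68R10, 90C27.

## 1 Introduction

When a *Linear Programming* (LP) relaxation has exponentially many variables, its usefulness depends on how quickly an improving variable can be found. This search sometimes becomes easier if further variables are admitted. One then has to establish how fast the new search is, and how much of the bound has been lost.

We consider these two questions for *Sorting By Reversals* (SBR). A *reversal* rewrites a block of consecutive entries of a permutation $\pi=(\pi_1\ \dots\ \pi_n)$ in the opposite order, and SBR asks for the least number $d(\pi)$ of reversals that turn $\pi$ into the identity. The problem models the evolution of gene orders by inversions, and is NP-hard [4]. Kececioglu and Sankoff [9] and Bafna and Pevzner [1] bounded $d(\pi)$ from below by packing alternating cycles in a bicolored graph. The LP relaxation of this packing problem was solved in [5], where columns are generated by nonbipartite matching.

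Caprara, Lancia and Ng [6, 7] enlarged the set of variables to *surrogate* alternating cycles, which may repeat edges, and answered both questions. The worst-case ratio between the new lower bound and the old one is $\frac34$ [7, Theorem 12], and columns can be generated in $O(n^2\log n)$ time through a series of assignment problems [7, Theorem 11]. We know of no other proofs of these results. Our main purpose is to simplify the proof of the first, and we also simplify and strengthen the second.

The proof of the ratio in [7] separates the cycles that repeat an edge from those that do not, bounds the contribution of the former in terms of the latter, and then estimates a quotient. We separate short cycles from long ones instead, and one summation replaces these estimates. It also shows that only the alternating cycles with at most six edges matter in the comparison. This is a shortening of the argument of [7] rather than an unrelated proof. Our two lemmas and the extremal permutations are taken from that paper, and are proved again here by more direct arguments.

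For column generation we take a different route. Surrogate cycles are, by definition, the directed cycles of a suitable digraph, and two shortest-path computations replace the assignment problems. The method adapts the minimum-length cycle algorithm of Orlin and Sedeño-Noda [10], from which the $O(n^2)$ bound could also be derived.

Section 2 defines the two LPs. Section 3 proves the ratio and Section 4 treats column generation. These two sections are independent, and neither relies on a cited result.

## 2 Alternating Cycles and the Two LP Relaxations

Set $\pi_0:=0$ and $\pi_{n+1}:=n+1$, and consider the two paths $\pi_0,\pi_1,\dots,\pi_{n+1}$ and $0,1,\dots,n+1$. The *breakpoint graph* $G(\pi)$ has nodes $0,\dots,n+1$. Its *black* edges are those lying only on the first path, and its *grey* edges are those lying only on the second. We write $B$ for the set of black edges, $E$ for the set of all edges, and $b(\pi):=|B|$. The graph has no loops or parallel edges. Since the two paths have the same ends, every node meets equally many black and grey edges, at most two of each.

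A *closed alternating walk* is a nonempty closed walk whose edges alternate in color, also from the last edge to the first. Its starting point and direction are disregarded. For such a walk $C$, let $\mu_{e,C}$ be the number of times it traverses $e$, and let $\beta_C:=\sum_{e\in B}\mu_{e,C}$, so that $C$ has length $2\beta_C$. We call $C$

- an *alternating cycle* if it repeats no edge;
- a *surrogate alternating cycle* if it never leaves a node twice by the same color, or equivalently, if no proper segment of it is a closed alternating walk.

Let $\mathcal C$ and $\mathcal S$ denote these two families. They are the families of [7], whose incidence conditions we read as saying that the edges form a walk, as the examples in that paper require.

The edges of $G(\pi)$ can be partitioned into alternating cycles, because the colors are balanced at each node. Let $c(\pi)$ be the largest number of cycles in such a partition. The following result is quoted only as motivation.

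**Theorem 1** *([1], [9]) Every permutation $\pi$ satisfies $d(\pi)\ge b(\pi)-c(\pi)$.*

The old and the new relaxations of $c(\pi)$ are

$$c^*(\pi):=\max\Big\{\sum_{C\in\mathcal C}x_C\ :\ \sum_{C\ni e}x_C\le 1\ \ (e\in E),\quad x\ge0\Big\},\tag{1}$$

$$\tilde c(\pi):=\max\Big\{\sum_{C\in\mathcal S}x_C\ :\ \sum_{C\in\mathcal S}\mu_{e,C}\,x_C=1\ \ (e\in B),\quad x\ge0\Big\}.\tag{2}$$

We call $\sum_C\mu_{e,C}\,x_C$ the *load* of edge $e$. LP (2) is feasible: take a partition into alternating cycles, split cycles in two as long as one of them leaves a node twice by the same color, and give each resulting cycle value 1. The lower bounds to be compared are $b(\pi)-c^*(\pi)$ and $b(\pi)-\tilde c(\pi)$.

## 3 The Worst-Case Ratio of the Two Bounds

The two lemmas below correspond to Theorem 9 and Lemma 2 of [7].

**Lemma 1** *In a feasible solution of (2), the grey edges also have load 1.*

**Proof.** Each passage of a walk through a node uses one edge of each color, so the total black and grey loads at a node are equal. Suppose that $(i,i+1)$ is a grey edge of load different from 1, with $i$ smallest. All other edges at $i$ have load 1. This is impossible, since $i$ meets equally many edges of each color. □

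**Lemma 2** *A closed alternating walk $C$ with $\beta_C\le3$ is an alternating cycle.*

**Proof.** Since $C$ has at most six steps, any two steps of the same color are separated, in the cyclic order, by a single step of the other color. If both traversed the same edge $e$, the step between them would be a loop or an edge parallel to $e$. □

**Theorem 2** *Every permutation $\pi$ satisfies*

$$b(\pi)-\tilde c(\pi)\ \ge\ \tfrac34\,\big(b(\pi)-c^*(\pi)\big).$$

*The constant is best possible: for each $m\ge2$ there is a permutation $\pi$ of $3m$ elements with*

$$\frac{b(\pi)-\tilde c(\pi)}{b(\pi)-c^*(\pi)}\ \le\ \frac34+\frac1{2m}.$$

**Proof.** Let $x$ be optimal for (2), and call $C\in\mathcal S$ *short* if $\beta_C\le3$. By the two lemmas, the restriction of $x$ to the short cycles is feasible for (1). Now $4\le\beta_C+3$ if $C$ is short, and $4\le\beta_C$ otherwise. Moreover, $\sum_C\beta_Cx_C$ is the total black load, which is $b(\pi)$. Hence

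$$4\,\tilde c(\pi)\ \le\ \sum_{C\in\mathcal S}\beta_C\,x_C+3\sum_{C\text{ short}}x_C\ \le\ b(\pi)+3\,c^*(\pi).\tag{3}$$

Subtracting from $4b(\pi)$ gives the first claim.

For the second claim we use the permutation of [7], which lists the multiples of 3 downwards and then the other elements upwards:

$$\pi=(3m\ \ 3m-3\ \dots\ 6\ \ 3\ \ 1\ \ 2\ \ 4\ \ 5\ \dots\ 3m-2\ \ 3m-1).$$

Its breakpoint graph consists of

- a *ring*, formed by the black path $0,3m,3m-3,\dots,3,1$ and the grey edge $(0,1)$;
- for $i=1,\dots,m$, a *triangle* attached to the ring at $3i$, with grey edges $(3i-1,3i)$, $(3i,3i+1)$ and black edge $(3i-1,3i+1)$.

In particular, $b(\pi)=2m+1$.

If $(0,1)$ is deleted, the remaining ring edges become bridges. The only closed walks without repeated edges are then the triangles, which have odd length. So every alternating cycle contains $(0,1)$, and the constraint of this edge gives $c^*(\pi)\le1$.

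The nodes $3,6,\dots,3m$ cut the ring into $m$ alternating paths, each beginning and ending with a black edge. For each path, walk along it, go around the triangle at its end, walk back, and go around the triangle at its start. This closed alternating walk leaves each node of the path once by each color and visits its other nodes once, so it belongs to $\mathcal S$. (It is an *alternating bicycle* in the terminology of [3].) Together, the $m$ walks traverse every edge exactly twice. Giving each of them value $\frac12$ shows that $\tilde c(\pi)\ge\frac m2$.

The ratio is therefore at most $(2m+1-\frac m2)/(2m)=\frac34+\frac1{2m}$. □

**Remark 1** *Inequality (3), and with it Theorem 2, remains true if (1) is restricted to the alternating cycles with at most six edges. As degrees are at most 4, this restricted LP has only $O(n)$ variables.*

**Remark 2** *Reference [7] also considers the variant of (2) that requires load at most 1 on every edge. The proof applies to this variant as well, and Lemma 1 is then not needed.*

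## 4 Column Generation without Matching

In the *column generation problem* for (2) we are given dual values $u_e$, $e\in B$, of arbitrary sign. We must find some $C\in\mathcal S$ whose *weight* $\sum_{e\in B}\mu_{e,C}\,u_e$ is less than 1, or establish that there is none.

We use the standard device of recording the next color in the node. Let $H$ be the digraph whose nodes are the pairs $(v,X)$, where $v$ is a node of $G(\pi)$ and $X$ is a color. Writing $\bar X$ for the other color, each edge $e=(v,v')$ of color $X$ gives the arcs $(v,X)\to(v',\bar X)$ and $(v',X)\to(v,\bar X)$. These arcs have weight $w=u_e$ if $e$ is black, and $w=0$ if $e$ is grey.

The digraph $H$ has $N=2n+4$ nodes and at most $2N$ arcs. By the definition of $\mathcal S$, its *dicycles* (directed cycles without repeated nodes) are exactly the surrogate alternating cycles, traversed in either direction, and they have the same weights.

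The algorithm first makes all arc lengths at least 1 by the Bellman–Ford recursion [2]. Distances can then be found layer by layer, as observed by Dinic [8]. Orlin and Sedeño-Noda [10] combine such potentials with layers after computing the minimum cycle mean. Since we only test a threshold, that computation can be omitted.

**Theorem 3** *For arbitrary real dual values, the column generation problem for (2) can be solved with $O(n^2)$ arithmetic operations and comparisons.*

**Proof.** Give each arc $a$ the cost $Nw(a)-1$. Let $p_k(t)$ be the least cost of a walk of $H$, possibly empty, that ends at $t$ and has at most $k$ arcs. Then $p_0=0$ and

$$p_k(t)=\min\Big\{p_{k-1}(t),\ \min_{s\to t}\big(p_{k-1}(s)+Nw(s,t)-1\big)\Big\},$$

so $p_1,\dots,p_N$ are computed in $O(N^2)$ operations.

Suppose that $p_N(t)<p_{N-1}(t)$ for some $t$. A walk attaining $p_N(t)$ has $N$ arcs, and thus contains a dicycle $C$. Removing $C$ leaves a walk of cost at least $p_{N-1}(t)$, so $C$ has negative cost. Hence $Nw(C)<|C|\le N$, and we return $C$.

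Otherwise $p:=p_N=p_{N-1}$, and the recursion shows that the *lengths*

$$\lambda(s,t):=Nw(s,t)+p(s)-p(t)$$

are all at least 1. Every dicycle satisfies $\lambda(C)=Nw(C)$, so it remains to look for a dicycle of length less than $N$. We do this through each node $r$ in turn, in $O(N)$ operations per node.

Let $\delta(t)$ be the distance from $r$ to $t$. Label $r$ with 0 and all other nodes with $\infty$. In round $k=0,\dots,N-1$, *scan* each node $s$ whose label lies in $[k,k+1)$: for each arc $s\to t$, replace the label of $t$ by the label of $s$ plus $\lambda(s,t)$, if this is smaller.

We claim that round $k$ scans exactly the nodes with $\delta\in[k,k+1)$, and that their labels already equal $\delta$ when it starts. Labels never fall below $\delta$, and by induction the nodes with $\delta<k$ already have their exact labels. So no other node is scanned. If $t\ne r$ has $\delta(t)\in[k,k+1)$, its predecessor on a shortest path has distance at most $\delta(t)-1<k$. That predecessor was scanned in an earlier round, which made the label of $t$ exact. This proves the claim.

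Each node is thus scanned at most once. If the nodes with label below $N$ are kept in doubly linked lists indexed by the integer part of the label, all rounds together take $O(N)$ operations. No rounding operation is needed for this. The integer parts of the arc lengths below $N$ are found once, by binary search, and the integer part of a new label then follows from one comparison.

Finally, a dicycle of length less than $N$ passes through $r$ if and only if some arc $s\to r$ has $\delta(s)+\lambda(s,r)<N$. In that case, this arc and a shortest path from $r$ to $s$ form such a dicycle. □
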